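# THE SAMPLE COMPLEXITY OF KERNEL PCA WITH INTERPOLATION SPACE NORMS: CROSS-FITTING IS OPTIMAL AND PROJECTION IS NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many samples are needed to learn $\ell$ kernel principal components whose reconstruction error in the interpolation space $[\mathcal H]^s$ is within a factor $1+\varepsilon$ of the optimum. Under moment conditions, and with no decay or gap condition on the eigenvalues, $O(\ell/\varepsilon^2)$ samples suffice for every $0\le s\le1$. One estimator achieves this for all these $s$: it replaces the Gram matrix by the cross Gram matrix of two halves of the sample. For Gaussian data in dimension $p$ we show that this sample size is minimax optimal, and that no finite sample size works when $s<0$. Empirical kernel PCA is not optimal for any $s<1$. Its worst-case ratio to the optimum is of order $1+\ell p^{1-s}/n^{2-s}$, and no projection or shrinkage estimator does better. For inner product kernels on large dimensional spheres, the cross-fitted estimator has ratio $1+o(1)$ whenever $\ell=o(n)$, while the ratio of empirical kernel PCA can grow polynomially in the dimension.

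## 1 INTRODUCTION

Kernel principal component analysis (Schölkopf et al., 1998) compresses the feature vector $\Phi(X)=k(X,\cdot)$ into $\ell$ numbers. It does so by projecting onto the leading eigenfunctions of the empirical covariance operator in the reproducing kernel Hilbert space (RKHS) $\mathcal H$. The usual measure of success is the error with which $\Phi(X)$ can be reconstructed at a new point.

This error was first studied in the norm of $\mathcal H$. Anonymous (n.d.) observed that in large dimensions the $\mathcal H$-norm error stays of constant order, and proposed using the interpolation norms between $L_2(P)$ ($s=0$) and $\mathcal H$ ($s=1$). That paper shows that empirical kernel PCA is within a constant factor of the population optimum in two cases:

- the eigenvalues satisfy $\lambda_j\asymp j^{-\beta}$ and $n\gtrsim\ell^{2\beta}$;
- the data are uniform on a sphere, $n\asymp d^\gamma$, and the highest fully retained polynomial degree $q$ is at most $\gamma/2$.

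It leaves minimax optimality open.

How many samples are really needed, and is empirical kernel PCA the right way to use them? We show that the sample size need only be proportional to $\ell$, whatever the spectrum, but that for $s<1$ a different estimator is required.

The reason is as follows. Each empirical eigenfunction spends part of its $\mathcal H$-norm on directions of very small variance, so orthogonal projection shrinks the leading components of a new point. In the $\mathcal H$-norm this bias is hidden by the large optimal error. In a weaker norm it can dominate.

### 1.1 Related Works

**Reconstruction error with the Hilbert space norm.** For $s=1$ and sub-Gaussian data, Reiß & Wahl (2020) and Milbradt & Wahl (2020) proved oracle inequalities that are effective for $\ell\le cn$. Cai et al. (2013) and Wahl (2021) proved minimax lower bounds. El Hanchi et al. (2025) found the limit law of the excess risk.

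**Reconstruction error with weaker norms.** Rudi et al. (2013) studied related weighted subspace distances. Sriperumbudur & Sterge (2022) considered $s=0$, and Anonymous (n.d.) treated $0\le s\le1$. These bounds reach the scale of $\lambda_{\ell+1}$ only when $n\gtrsim\log n/\lambda_{\ell+1}$.

**Bias of principal component scores.** The shrinkage of out-of-sample scores was studied by Lee et al. (2010) and, for kernels, by Abrahamsen & Hansen (2011). The idea of taking the singular value decomposition of a cross Gram matrix is due to Yata & Aoshima (2010), who proved consistency results in spiked models.

**Low-rank matrix approximation.** Algebraically, our estimator is a truncated pseudo-skeleton, or generalized Nyström, approximation (Goreinov et al., 1997; Clarkson & Woodruff, 2009). Gaussian samples form a Gaussian sketch of the covariance. For such data, Cohen et al. (2015) give the sample size $O(\ell/\varepsilon^2)$ at $s=1$. The two-sided sketch of Boutsidis et al. (2016), followed by a sketched regression, gives it at $s=0$. These two Gaussian endpoints of our upper bound should be regarded as known, and our Lemma A.2 is the argument of Cohen et al.

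Sampling a general kernel does not give an oblivious sketch. In that setting, the relative-error bounds we know of use non-uniform sampling (Musco & Woodruff, 2017) or depend on the coherence of the sampled columns (Mackey et al., 2015). Wang & Zhang (2013) showed that the standard Nyström method has no relative Frobenius guarantee. This is a forerunner, for one algorithm and $s=0$, of Theorem 3.6(ii).

**Table 1: Guarantees for $0\le s\le1$.**

| | Anonymous (n.d.) | This paper |
|---|---|---|
| Estimator | empirical kernel PCA | cross-fitted kernel PCA |
| Ratio to the optimum | $O(1)$ | $1+O(\varepsilon)$ |
| Any spectrum, bounded kurtosis | – | $n\gtrsim\ell/\varepsilon^2$ |
| $\lambda_j\asymp j^{-\beta}$, bounded kernel | $n\gtrsim\ell^{2\beta}$ | $n\gtrsim\ell^\beta\log(2\ell)/\varepsilon^2$ |
| The same, bounded eigenfunctions | $n\gtrsim\ell^{2\beta}$ | $n\gtrsim\ell\log(2\ell)/\varepsilon^2$ |
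| Sphere, $n\asymp d^\gamma$ | $q\le\gamma/2$ | $n\gtrsim\ell/\varepsilon^2$ |
| Minimax lower bound | – | $n\gtrsim\ell/\varepsilon^2$ |

### 1.2 Our Contributions

**An oracle inequality for arbitrary kernels.** Theorem 3.1 bounds the error of cross-fitted kernel PCA by $1+O(\varepsilon)$ times the optimum. The required sample size does not involve the trace, the effective dimension or an eigengap. The estimator does not depend on $s$.

**Minimax theory along the interpolation scale.** Theorem 3.6 determines the best possible ratio for Gaussian data, both among all rank-$\ell$ estimators and among projections. Projections lose their dimension-free guarantee as soon as $s<1$. General estimators keep it down to $s=0$, and no further.

**A polynomial improvement in large dimensions.** Theorem 3.5 shows that the gap between the two estimators already appears for standard inner product kernels on the sphere.

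## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_a$ for the operator, Hilbert–Schmidt and Schatten-$a$ norms, and $|\cdot|$ for the Euclidean norm. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $B^+$ is its pseudo-inverse. We observe $2n$ independent points with law $P$, split as $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf X'=(X_1',\dots,X_n')$.

### 2.1 Reproducing Kernel Hilbert Space

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$ and $\mathbb Ek(X,X)<\infty$. Write
$$\Sigma=\mathbb E[\Phi(X)\otimes\Phi(X)]=\sum_j\lambda_j\,\phi_j\otimes\phi_j,\qquad\lambda_1\ge\lambda_2\ge\cdots>0 .$$
The functions $e_j=\phi_j/\sqrt{\lambda_j}$ are orthonormal in $L_2(P)$, and $\Phi(X)=\sum_j\sqrt{\lambda_j}e_j(X)\phi_j$ almost surely. Throughout, $1\le\ell\le n$ and $\lambda_{\ell+1}>0$.

### 2.2 Reconstruction Error with the Interpolation Space Norm

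For $s<2$ put $\|g\|_{[\mathcal H]^s}^2=\sum_j\lambda_j^{1-s}\langle g,\phi_j\rangle_{\mathcal H}^2$. An operator $A$ on $\mathcal H$ of rank at most $\ell$ encodes $x$ by the values of $\ell$ functions in $\mathcal H$ and decodes linearly. Its reconstruction error is
$$\mathcal R_s(A)=\mathbb E_X\|\Phi(X)-A\Phi(X)\|^2_{[\mathcal H]^s}=\sum_{i,j}\lambda_i\lambda_j^{1-s}\langle(I-A)\phi_i,\phi_j\rangle_{\mathcal H}^2.\tag{1}$$
For an orthogonal projection this is the error studied by Anonymous (n.d.). Allowing all operators does not change the benchmark.

**Proposition 2.1.** *Suppose $R_{\Sigma,\ell,s}:=\sum_{j>\ell}\lambda_j^{2-s}$ is finite. Then it is the minimum of $\mathcal R_s$ over operators of rank at most $\ell$, and it is attained at $\sum_{j\le\ell}\phi_j\otimes\phi_j$.*

Indeed, (1) is the squared Hilbert–Schmidt distance from $\operatorname{diag}(\lambda_j^{1-s/2})$ to a matrix of rank at most $\ell$, so the Eckart–Young theorem applies.

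### 2.3 Cross-Fitted Kernel PCA

Fix an accuracy $\varepsilon\in(0,1/20]$. Take the singular value decomposition
$$W=\tfrac1n\big(k(X_i,X_j')\big)_{i,j\le n}=\sum_iw_iu_iv_i^{\mathsf T},\qquad w_1\ge w_2\ge\cdots .$$
Let $r$ be the smallest integer in $\{0,\dots,\ell\}$ such that
$$\sum_{i>r}w_i^2\le(1+\varepsilon)\sum_{i>\ell}w_i^2.\tag{2}$$
With $W_r^+=\sum_{i\le r}w_i^{-1}v_iu_i^{\mathsf T}$, define
$$\widehat Ag=\tfrac1n\,g(\mathbf X')^{\mathsf T}\,W_r^+\,k(\mathbf X,\cdot),\qquad g\in\mathcal H.\tag{3}$$
This operator has rank at most $\ell$. Setting $\mathbf X'=\mathbf X$ and $r=\ell$ in (3) gives the projection $\widehat\Pi$ of empirical kernel PCA, so the two methods have the same order of computational cost.

## 3 MAIN RESULTS

### 3.1 Reconstruction Error of Cross-Fitted Kernel PCA

The distribution enters through three quantities. First, let $M$ be the largest second moment among the three mean-one variables
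$$\frac1\ell\sum_{j\le\ell}e_j(X)^2,\qquad\frac{\sum_{j>\ell}\lambda_j^2e_j(X)^2}{R_{\Sigma,\ell,0}},\qquad\frac{\sum_{j>\ell}\lambda_j^{2-s}e_j(X)^2}{R_{\Sigma,\ell,s}}.\tag{4}$$
Second, let $k_{>\ell}(x,y)=\sum_{j>\ell}\lambda_je_j(x)e_j(y)$, and let
$$M'=\mathbb E\,k_{>\ell}(X,X')^4\big/R_{\Sigma,\ell,0}^2$$
be its kurtosis at two independent points. Third, let $\pi_n(\varepsilon)$ be the probability that the matrix $\big(\frac1n\sum_ie_a(X_i)e_b(X_i)\big)_{a,b\le\ell}$ has an eigenvalue below $1-\varepsilon$. Standard bounds on $\pi_n$ are recalled in Lemma B.1.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every kernel, every $P$, and every $0\le s<2$ with $R_{\Sigma,\ell,s}<\infty$,*
$$\mathcal R_s(\widehat A)\le(1+C_0\varepsilon)\,R_{\Sigma,\ell,s}\tag{5}$$
*with probability at least*
$$1-\frac{25\,\ell}{\varepsilon^2}\Big(\frac Mn+\frac{M'}{n^2}\Big)-2\pi_n(\varepsilon).$$

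The proof is in Appendix A.1. It does not need the empirical eigenvalues to be comparable to the population ones, which is assumption (C) of Anonymous (n.d.). In particular, $\lambda_\ell$ may be far smaller than $\operatorname{tr}\Sigma/n$.

**Corollary 3.2.** *Suppose $\mathbb Eg(X)^4\le L(\mathbb Eg(X)^2)^2$ for all $g\in\mathcal H$. For every spectrum, (5) holds with probability at least $1-\delta$ once $n\ge CL\ell/(\delta\varepsilon^2)$, where $C$ is absolute.*

Many kernels do not have bounded kurtosis on all of $\mathcal H$. Theorem 3.1 still applies to them, as the next two subsections show.

### 3.2 Kernel PCA under Polynomial Eigenvalue Decay

**Assumption 3.3.** For some $\beta>1$, $\alpha\ge1$ and positive constants $c_\beta,C_\beta,B$, we have $c_\beta j^{-\beta}\le\lambda_j\le C_\beta j^{-\beta}$ for all $j$, and
$$\sup_x\sum_j\min\{1,\lambda_j/\lambda_m\}\,e_j(x)^2\le Bm^\alpha\quad\text{for all }m .$$

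Given the eigenvalue decay, every bounded kernel satisfies the second condition with $\alpha=\beta$. It holds with $\alpha=1$ for uniformly bounded eigenfunctions. It also holds with $\alpha=1$ for invariant kernels on a sphere or torus with the uniform distribution, where the sum is constant in $x$.

**Corollary 3.4.** *Under Assumption 3.3, let $0\le s\le1$. Then (5) holds with probability at least $1-\delta$ once $n\ge C\ell^\alpha\log(2\ell)/\varepsilon^2$. Here $C$ depends only on $\delta$ and the constants of the assumption.*

### 3.3 Kernel PCA in the Large Dimensional Setting

Let $P$ be uniform on $\mathbb S^{d-1}$ and let $k(x,y)=\Psi(\langle x,y\rangle)$. Here $\Psi(t)=\sum_{j\ge0}a_jt^j$ is fixed, with all $a_j>0$ and $\Psi(1)<\infty$. Assume $c_1d^\gamma\le n\le c_2d^\gamma$ for some $\gamma>0$. Let $N(q)$ be the dimension of the space of polynomials of degree at most $q$ on the sphere.

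**Theorem 3.5.** *Let $0\le s\le1$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $\Psi,\gamma,c_1,c_2,\delta$, such that for $d\ge C$ each of the following holds with probability at least $1-\delta$.*

*(i) If $n\ge C\ell/\varepsilon^2$, then (5) holds.*

*(ii) Let $0\le q\le\gamma$ be an integer and $\ell\ge N(q)$. Every orthogonal projection $\Pi$ onto a subspace of the span of the $2n$ observed features satisfies*
$$\mathcal R_s(\Pi)\ge c\,d^{\,1-s-2(\gamma-q)}\,R_{\Sigma,\ell,s}.$$

For example, take $s=0$, $\ell=N(q)$, $\gamma=q+0.1$ and $\varepsilon=(\ell/n)^{1/4}$. Empirical kernel PCA exceeds the optimal error by a factor of order at least $d^{0.8}$. The ratio for cross-fitted kernel PCA tends to one.

### 3.4 Minimax Optimality

Consider the linear kernel on $\mathbb R^p$ with $P=N(0,\Sigma)$. For a class $\mathfrak A$ of estimators, let $\rho_s(\mathfrak A)$ be the infimum of those $t$ for which some $\widetilde A\in\mathfrak A$ satisfies
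$$\mathbb P\big(\mathcal R_s(\widetilde A)\le t\,R_{\Sigma,\ell,s}\big)\ge1-\delta_0\quad\text{for every }\Sigma\text{ with }\lambda_{\ell+1}>0 .$$
Let $\mathfrak A_{\rm all}$ contain all estimators of rank at most $\ell$. Let $\mathfrak A_{\rm con}$ contain those that also satisfy $\|\widetilde A\|\le1$. The second class includes every orthogonal projection of rank at most $\ell$ and every shrinkage of one.

**Theorem 3.6.** *There are absolute constants $\delta_0,c,C>0$ such that the following hold for $p\ge2\ell$ and $n\ge C\ell$.*

*(i) For $0\le s\le1$,*
$$1+c\sqrt{\ell/n}\le\rho_s(\mathfrak A_{\rm all})\le1+C\sqrt{\ell/n}.$$
*Cross-fitted kernel PCA attains the upper bound.*

*(ii) For $0\le s\le1$,*
$$c\Big(1+\frac{\ell\,p^{1-s}}{n^{2-s}}\Big)\le\rho_s(\mathfrak A_{\rm con})\le C\Big(1+\frac{\ell\,p^{1-s}}{n^{2-s}}\Big).$$
*Empirical PCA attains the upper bound.*

*(iii) For $s<0$, $\rho_s(\mathfrak A_{\rm all})=\infty$.*

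Thus a bounded ratio in $L_2(P)$ costs projections $n\asymp\sqrt{p\ell}$ samples, while $n\asymp\ell$ suffices with cross-fitting. By (iii), $L_2(P)$ is the weakest norm on the scale that admits a guarantee uniform over spectra.

## 4 A WORKED EXAMPLE

The following limit shows the mechanism; it is not used in the proofs. Take the linear kernel, $\ell=1$, and $X=\sqrt\lambda\,\xi u+g/\sqrt p$, where $u$ is a unit vector and $\xi,g$ are independent standard Gaussians. Fix $n$ and let $p\to\infty$. If $\boldsymbol\xi,\boldsymbol\xi'$ are the scores in the two halves of the sample, then
$$k(\mathbf X,\mathbf X)\to\lambda\boldsymbol\xi\boldsymbol\xi^{\mathsf T}+I,\qquad k(\mathbf X,\mathbf X')\to\lambda\boldsymbol\xi\boldsymbol\xi'^{\mathsf T}.$$
Formula (3) gives
$$\langle u,\widehat\Pi u\rangle\to\frac{\lambda|\boldsymbol\xi|^2}{1+\lambda|\boldsymbol\xi|^2},\qquad\langle u,\widehat Au\rangle\to1 .$$
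The optimal error is of order $p^{s-1}$, which vanishes when $s<1$. The error of $\widehat\Pi$ stays bounded away from zero.

## 5 CONCLUSION

In the interpolation norms with $0\le s\le1$, a number of samples proportional to $\ell/\varepsilon^2$ suffices under moment conditions, and this order cannot be improved. For $s<1$, no projection achieves it uniformly over spectra, while cross-fitting does.

The results have three limitations. The failure probability in Theorem 3.1 is polynomial and is stated for each $s$ separately. We do not claim that the dependence on $M'$ is optimal. Theorem 3.6 concerns the worst spectrum, and faster rates for the excess error may hold for a given one.

## REFERENCES

T. J. Abrahamsen and L. K. Hansen. A cure for variance inflation in high dimensional kernel principal component analysis. *JMLR*, 12, 2011.

Anonymous. Bounds on the reconstruction error of kernel PCA with interpolation spaces norms. Manuscript under double-blind review, n.d.

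W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89, 1992.

C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

T. T. Cai, Z. Ma, and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.*, 41, 2013.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

A. El Hanchi, M. A. Erdogdu, and C. J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261, 1997.

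F. Hansen. An operator inequality. *Math. Ann.*, 246, 1980.

S. Lee, F. Zou, and F. A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.*, 38, 2010.

W. Lu, H. Zhang, Y. Li, M. Xu, and Q. Lin. Optimal rate of kernel regression in large dimensions. arXiv:2309.04268, 2023.

L. Mackey, A. Talwalkar, and M. I. Jordan. Distributed matrix completion and robust factorization. *JMLR*, 16, 2015.

C. Milbradt and M. Wahl. High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.*, 161, 2020.

C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 48, 2020.

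A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Comput.*, 10, 1998.

B. K. Sriperumbudur and N. Sterge. Approximate kernel PCA: Computational versus statistical trade-off. *Ann. Statist.*, 50, 2022.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 14, 2013.

K. Yata and M. Aoshima. Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.*, 101, 2010.

## A PROOFS OF MAIN RESULTS

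### A.1 Proof of Theorem 3.1

In this subsection, $\lesssim$ and $O(\cdot)$ hide absolute constants. Define
$$Z=n^{-1/2}(e_j(X_i))_{i,j},\quad Z'=n^{-1/2}(e_j(X_i'))_{i,j},\quad\Lambda=\operatorname{diag}(\lambda_j),\quad F=\operatorname{diag}(f_j)=\frac{\Lambda^{1-s/2}}{R_{\Sigma,\ell,s}^{1/2}},$$
and put $R=\Lambda Z'^{\mathsf T}$, so that $W=ZR$. The series defining the products below converge absolutely almost surely.

By (3), $\langle\widehat A\phi_i,\phi_j\rangle=\sqrt{\lambda_i\lambda_j}\,(Z'^{\mathsf T}W_r^+Z)_{ij}$. Hence (1) becomes
$$\frac{\mathcal R_s(\widehat A)}{R_{\Sigma,\ell,s}}=\|Y\|_F^2,\qquad Y=F-R\Gamma,\qquad\Gamma=W_r^+ZF .$$
Rescaling $\Lambda$ does not change $Y$, so we assume $\sum_{j>\ell}\lambda_j^2=1$. By definition, also $\sum_{j>\ell}f_j^2=1$.

Put $\kappa=f_{\ell+1}^2/\lambda_{\ell+1}^2$. Since $0\le s<2$,
$$f_j^2\le\kappa\lambda_j^2\quad(j\le\ell),\qquad\kappa\lambda_j^2\le f_j^2\le\kappa\lambda_{\ell+1}^2\quad(j>\ell).\tag{6}$$
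Summing over $j>\ell$ shows that $\kappa\le1$.

The subscripts $h$ (head) and $t$ (tail) select the indices $j\le\ell$ and $j>\ell$. They refer to columns of $Z,Z'$ and to rows of the other matrices. Thus $ZB=Z_hB_h+Z_tB_t$. Zero columns of the blocks of $\Lambda$ and $F$ are kept or dropped as dimensions require. In particular,
$$W=Z_h\Lambda_hZ_h'^{\mathsf T}+E,\qquad E:=Z_tR_t.\tag{7}$$

#### A.1.1 Technical results

Set $\eta=\varepsilon/\sqrt\ell$. Let $B$ be a Hilbert–Schmidt matrix with rows indexed by $j>\ell$, and put $\Delta(B)=(Z_tB)^{\mathsf T}Z_tB-B^{\mathsf T}B$. We call $Z$ *accurate on $B$* if
$$\|Z_h^{\mathsf T}Z_tB\|_F\le\varepsilon,\qquad\|\Delta(B)\|_F\le\eta,\qquad|\operatorname{tr}\Delta(B)|\le\varepsilon .$$
Accuracy of $Z'$ is defined in the same way. Let $\Omega$ be the event on which:

- $Z_h^{\mathsf T}Z_h\succeq(1-\varepsilon)I$ and $Z_h'^{\mathsf T}Z_h'\succeq(1-\varepsilon)I$;
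- $Z$ is accurate on $\Lambda_t$, $F_t$, $R_t$ and the concatenation $[F_t,R_t]$;
- $Z'$ is accurate on $\Lambda_t$ and $\Lambda_tZ_t^{\mathsf T}$.

**Lemma A.1.** *With $\bar M=M+M'/n$, we have $\mathbb P(\Omega^c)\le25\bar M\ell/(n\varepsilon^2)+2\pi_n(\varepsilon)$.*

*Proof.* Let $B$ be independent of $Z$. For a fresh point $X$, put $z=(e_j(X))_j$ and $y=B^{\mathsf T}z_t$, and suppose $\mathbb E|y|^4\le b$.

Given $B$, the three quantities in the definition of accuracy are norms of averages of $n$ independent copies of
$$z_hy^{\mathsf T},\qquad yy^{\mathsf T}-B^{\mathsf T}B,\qquad|y|^2-\|B\|_F^2 .$$
These are centered because the $e_j$ are orthonormal. The second moments of the averages are therefore at most $\ell\sqrt{Mb}/n$, $b/n$ and $b/n$. By Chebyshev's inequality, accuracy fails with probability at most $(\sqrt{Mb}+2b)\ell/(n\varepsilon^2)$.

For $\Lambda_t$ and $F_t$ we may take $b=M$. For $R_t$ we have $|y|^2=\frac1n\sum_ik_{>\ell}(X,X_i')^2$. Expanding the square gives $\mathbb E|y|^4\le M+M'/n$. For the concatenation we may take $b=4\bar M$. The two conditions on $Z'$ are symmetric to those on $Z$. The total coefficient is $5\cdot3+10=25$. □

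**Lemma A.2.** *Suppose $Z_h^{\mathsf T}Z_h\succeq(1-\varepsilon)I$ and $Z$ is accurate on $B_t$. Let $Q=I-\Pi$, where $\Pi$ is any orthogonal projection of rank at most $\ell$. Then*
$$\|ZBQ\|_F^2\ge(1-2\varepsilon)\|BQ\|_F^2-3\varepsilon .$$

*Proof.* Expand $\|Z_hB_hQ+Z_tB_tQ\|_F^2$. The head term is at least $(1-\varepsilon)\|B_hQ\|_F^2$. The cross term is at least $-2\varepsilon\|B_hQ\|_F\ge-\varepsilon\|B_hQ\|_F^2-\varepsilon$. The tail term equals $\|B_tQ\|_F^2+\operatorname{tr}\Delta(B_t)-\operatorname{tr}(\Pi\Delta(B_t))$, which is at least $\|B_tQ\|_F^2-2\varepsilon$. □

Fourth moments do not give adequate control of the operator norm of $E$. We use a norm that tolerates a few large singular values. Put
$$\mu^2=\max\{\lambda_{\ell+1}^2,\varepsilon/\ell\},\qquad\omega=\mu/\sqrt\eta,\qquad[\![B]\!]=\inf_{B=B_1+B_2}\big(\|B_1\|+\omega\|B_2\|_4\big).$$
This norm is invariant under transposition. It satisfies $[\![B]\!]\le\|B\|$ and $[\![ABA']\!]\le\|A\|\,[\![B]\!]\,\|A'\|$.

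**Lemma A.3.** *(a) If $\|B^{\mathsf T}B-B_0^{\mathsf T}B_0\|_F\le\eta$, then $[\![B]\!]\le[\![B_0]\!]+\mu$.*

*(b) $\|B\|_4^4\le4[\![B]\!]^2\|B\|_F^2+16[\![B]\!]^4/\omega^4$.*

*Proof.* (a) Let $D=|B^{\mathsf T}B-B_0^{\mathsf T}B_0|^{1/2}$, the square root of the operator absolute value. Then $\|D\|_4\le\sqrt\eta$, and $|Bv|^2\le|B_0v|^2+|Dv|^2$ for all $v$. So the map $(B_0v,Dv)\mapsto Bv$ extends to a contraction. It follows that $B=O_1B_0+O_2D$ with $\|O_1\|,\|O_2\|\le1$.

(b) If $B=B_1+B_2$, then $\sigma_i(B)\le\|B_1\|+\sigma_i(B_2)$. Hence either $\sigma_i(B)\le2\|B_1\|$ or $\sigma_i(B)\le2\sigma_i(B_2)$. Sum the fourth powers in each case and take the infimum over decompositions. □

#### A.1.2 Completion of the proof

We work on $\Omega$. There $\|Z_h^+\|$ and $\|Z_h'^+\|$ are at most $\sqrt2$. Write $Q_m=I-\sum_{i\le m}u_iu_i^{\mathsf T}$.

**Step 1: the empirical residual for $s=0$.** By (7), the Eckart–Young theorem and accuracy,
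$$\sum_{i>\ell}w_i^2\le\|E\|_F^2\le\|R_t\|_F^2+\varepsilon\le1+2\varepsilon .$$
Apply Lemma A.2 to $Z'$ and $B=\Lambda Z^{\mathsf T}$, for which $Z'B=W^{\mathsf T}$. For $m\le\ell$ this gives
$$\sum_{i>m}w_i^2\ge(1-2\varepsilon)\|Q_mZ\Lambda\|_F^2-3\varepsilon.\tag{8}$$
Taking $m=r$ and using (2), we obtain $\|Q_rZ\Lambda\|_F^2\le1+O(\varepsilon)$.

Next, apply Lemma A.2 to $Z$ and $\Lambda$, with $\Pi$ the projection onto the top $\ell$ right singular vectors of $Z\Lambda$. It shows that every rank-$\ell$ approximation of $Z\Lambda$ has squared error at least $1-5\varepsilon$. Then (8) with $m=\ell$ yields
$$\sum_{i>\ell}w_i^2\ge1-10\varepsilon\ge\tfrac12.\tag{9}$$

**Step 2: the empirical residual for general $s$.** Since $WW_r^+=I-Q_r$, we have $ZY=Q_rZF$. Let $\zeta_j$ be the $j$th column of $Z$. By (6) and $|Q_r\zeta_j|\le|\zeta_j|$,
$$\begin{aligned}\|ZY\|_F^2=\sum_jf_j^2|Q_r\zeta_j|^2&\le\kappa\|Q_rZ\Lambda\|_F^2+\sum_{j>\ell}(f_j^2-\kappa\lambda_j^2)|\zeta_j|^2\\&\le\kappa(1+O(\varepsilon))+(1+\varepsilon)-\kappa(1-\varepsilon)=1+O(\varepsilon).\end{aligned}\tag{10}$$
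It remains to pass from $\|ZY\|_F$ to $\|Y\|_F$. Because $Y$ depends on $Z$, this requires control of $\Gamma$.

**Step 3: if $r\ge1$, then $w_r\ge\mu/4$.** The minimality of $r$ in (2), together with (9), gives
$$\sum_{i=r}^\ell w_i^2>\varepsilon/2.\tag{11}$$
Thus $w_r^2>\varepsilon/(2\ell)$. Moreover, (7) gives
$$Z_h^+W(Z_h'^{\mathsf T})^+=\Lambda_h+Z_h^+E(Z_h'^{\mathsf T})^+ .$$
The last term has Frobenius norm at most $2\sqrt2\,\|Z_h^{\mathsf T}E\|_F\le3\varepsilon$. The $i$th singular value of the left side is at most $2w_i$. By Mirsky's inequality for singular values,
$$\sum_{i\le\ell}(\lambda_i-2w_i)_+^2\le9\varepsilon^2 .$$
Suppose $w_r<\lambda_{\ell+1}/4$. Then $\lambda_i-2w_i\ge2w_i$ for $r\le i\le\ell$, so by (11) this sum exceeds $2\varepsilon$. That is impossible for $\varepsilon\le1/20$.

**Step 4: the size of $\Gamma$.** By (6), $\|F_t\|\le\|\Lambda_t\|\le\mu$. Accuracy and Lemma A.3(a) give, in turn,
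$$[\![Z_tF_t]\!]\le2\mu,\qquad[\![R_t]\!]=[\![Z_t'\Lambda_t]\!]\le2\mu,\qquad[\![E]\!]\le3\mu .$$
By Step 3, $\|W_r^+\|\le4/\mu$; this also holds when $r=0$.

The tail columns of $\Gamma$ are $W_r^+Z_tF_t$, and they have $[\![\cdot]\!]\le8$. By (6), the head columns are a contraction applied on the right of
$$W_r^+Z_h\Lambda_h=(W_r^+W-W_r^+E)(Z_h'^{\mathsf T})^+ .$$
Since $W_r^+W$ is an orthogonal projection, they have $[\![\cdot]\!]\le13\sqrt2$. Hence $[\![\Gamma]\!]\lesssim1$, and we can write
$$\Gamma=\Gamma_1+\Gamma_2,\qquad\|\Gamma_1\|\lesssim1,\qquad\|\Gamma_2\|_4^4\lesssim\eta^2/\mu^4\le\ell .$$
Multiplying on the left by $W_r^+W$, we may assume that both summands have rank at most $\ell$. Therefore
$$\|\Gamma\|_4^2\lesssim\sqrt\ell,\qquad\|\Gamma\|_F\lesssim\sqrt\ell.\tag{12}$$

**Step 5: the tail and cross terms.** Recall that $Y_t=F_t-R_t\Gamma$. Expand in the blocks of $\Delta([F_t,R_t])$ and use (12):
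$$\big|\,\|Z_tY_t\|_F^2-\|Y_t\|_F^2\big|\le\varepsilon+2\eta\|\Gamma\|_F+\eta\|\Gamma\|_4^2\lesssim\varepsilon.\tag{13}$$

Let $H$ be the orthogonal projection onto the column space of $Z_h$. By accuracy, $\|HZ_tF_t\|_F$ and $\|HE\|_F$ are at most $\sqrt2\varepsilon$. Lemma A.3(b) then gives $\|HE\|_4^4\lesssim\mu^2\varepsilon^2+\eta^2$. By Hölder's inequality for Schatten norms,
$$\chi:=\|HZ_tY_t\|_F\le\|HZ_tF_t\|_F+\|HE\|_F\|\Gamma_1\|+\|HE\|_4\|\Gamma_2\|_4\lesssim\varepsilon+\eta/\mu .$$
Put $\nu=\min\{1,\sqrt\ell\,\mu\}$, so that $\nu^2\ge\varepsilon$. The last bound implies
$$\chi\lesssim\varepsilon/\nu\le\nu.\tag{14}$$

**Step 6: conclusion.** Let $x=\|Z_hY_h\|_F$ and $y=\|Y_t\|_F$. Expanding $\|ZY\|_F^2$ and using (10) and (13),
$$x^2-2x\chi+y^2\le1+O(\varepsilon).\tag{15}$$
The matrix $Y_t$ differs from $F_t$ by a matrix of rank at most $\ell$. By the Eckart–Young theorem, $y^2\ge1-\nu^2$. Hence $x^2-2x\chi\lesssim\nu^2$.

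By (14), this forces $x\lesssim\nu$, and then $x\chi\lesssim\varepsilon$. Substituting into (15) gives $x^2+y^2\le1+O(\varepsilon)$. Finally,
$$\|Y\|_F^2\le\frac{x^2}{1-\varepsilon}+y^2\le1+O(\varepsilon).$$
Together with Lemma A.1, this proves the theorem. □

### A.2 Proofs of Corollaries 3.2 and 3.4

*Corollary 3.2.* Each variable in (4) is a convex combination of the $e_j(X)^2$, so $M\le L$ by Jensen's inequality. Applying the kurtosis assumption to $k_{>\ell}(x,\cdot)$ and integrating over $x$ gives $M'\le LM\le L^2$. Since $n\ge L$, we have $M/n+M'/n^2\le2L/n$. Lemma B.1(b) bounds $\pi_n(\varepsilon)$, and Theorem 3.1 applies. □

*Corollary 3.4.* Assumption 3.3 with $m=\ell$ gives, for $0\le s\le1$,
$$\sum_{j\le\ell}e_j^2\le B\ell^\alpha,\qquad\sum_{j>\ell}\lambda_j^{2-s}e_j^2\le B\ell^\alpha\lambda_\ell^{2-s},\qquad|k_{>\ell}|\le B\ell^\alpha\lambda_\ell .$$
Also $R_{\Sigma,\ell,s}\ge\ell\lambda_{2\ell}^{2-s}\gtrsim\ell\lambda_\ell^{2-s}$. The mean-one variables in (4) are thus bounded by $O(\ell^{\alpha-1})$, so $M\lesssim\ell^{\alpha-1}$. Similarly, $M'\le\sup k_{>\ell}^2/R_{\Sigma,\ell,0}\lesssim\ell^{2\alpha-1}$.

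By Lemma B.1(a), the failure probability in Theorem 3.1 is at most
$$O\Big(\frac{\ell^\alpha}{n\varepsilon^2}+\frac{\ell^{2\alpha}}{n^2\varepsilon^2}\Big)+2\ell\exp\Big(-\frac{n\varepsilon^2}{2B\ell^\alpha}\Big).$$
This is at most $\delta$ for the stated $n$. □

### A.3 Proof of Theorem 3.5

Fix $m=\lceil2\gamma\rceil+1$. Let $\mu_j$ be the eigenvalue for spherical harmonics of degree $j$, and let $N_j$ be their number. By Lemma B.2, for large $d$ the first $\ell\le n$ eigenfunctions have degree at most $m$. Split $k_{>\ell}=k_{\rm mid}+k_{\rm high}$, where $k_{\rm high}$ contains all degrees above $m$.

We first bound $k_{\rm high}$. The function $g_x(y)=\sum_{j>m}a_j\langle x,y\rangle^j$ satisfies $|g_x(y)|\le\Psi(1)|\langle x,y\rangle|^{m+1}$, so $\|g_x\|_{L_4}\lesssim d^{-(m+1)/2}$. The function $k_{\rm high}(x,\cdot)$ equals $g_x$ minus its $L_2$-projection onto degrees at most $m$. By Lemma B.2(b),
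$$\|k_{\rm high}\|_{L_4(P\otimes P)}\lesssim d^{-(m+1)/2}.\tag{16}$$

*Part (i).* By the addition formula, the average of $e_j(x)^2$ over a complete degree is one. Each variable in (4) is therefore a convex combination of the constant $1$ and squares of normalized harmonics of degree at most $m$. Lemma B.2(b) gives $M\le9^m$.

Applying that lemma in each argument, as in the proof of Corollary 3.2, gives $\mathbb Ek_{\rm mid}^4\le81^mR_{\Sigma,\ell,0}^2$. Since $R_{\Sigma,\ell,0}\ge N_{m+1}\mu_{m+1}^2\gtrsim d^{-m-1}$, (16) now yields $M'\lesssim1$. Finally, Lemma B.1(b) applies with $L=9^m$. Theorem 3.1 proves (i).

*Part (ii).* Relabel the observations $X_1,\dots,X_{2n}$. The diagonal of $k_{\rm high}$ is a constant $2\tau$, with $1\lesssim N_{m+1}\mu_{m+1}\le2\tau\le\Psi(1)$. By (16), the off-diagonal part of its Gram matrix has expected squared Frobenius norm $O(n^2d^{-m-1})=o(1)$. So with probability at least $1-\delta$, this Gram matrix dominates $\tau I$.

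On that event, let $\phi_j$ have degree $q$. Keeping only the $\phi_j$-coordinate and the coordinates of degree above $m$,
$$\begin{aligned}\langle(I-\Pi)\phi_j,\phi_j\rangle&\ge\min_b\Big\|\phi_j-\sum_ib_i\Phi(X_i)\Big\|_{\mathcal H}^2\\&\ge\min_b\Big\{\Big(1-\sqrt{\mu_q}\sum_ib_ie_j(X_i)\Big)^2+\tau|b|^2\Big\}=\frac\tau{\tau+\mu_q\sum_ie_j(X_i)^2}.\end{aligned}$$
The average of $\sum_ie_j(X_i)^2$ over these $j$ is exactly $2n$. Keep only their diagonal terms in (1) and apply Jensen's inequality:
$$\mathcal R_s(\Pi)\ge N_q\mu_q^{2-s}\Big(\frac\tau{\tau+2n\mu_q}\Big)^2\gtrsim d^{\,q(1+s)-2\gamma}.$$
On the other hand, $R_{\Sigma,\ell,s}\le\mu_{q+1}^{1-s}\Psi(1)\lesssim d^{-(q+1)(1-s)}$. Dividing proves (ii). □

### A.4 Proof of Theorem 3.6

We write $P_V$ for the orthogonal projection onto a subspace $V$, or onto the range of a matrix $V$. We take $\delta_0=\min\{c_*/16,1/8\}$, with $c_*$ from Lemma B.4.

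**A reduction for (i) and (iii).** Let $\Sigma=I+\theta\Pi$ on a fixed subspace $\mathbb R^m\subseteq\mathbb R^p$, and let $\Sigma$ vanish on its complement. Here $\Pi$ is an orthogonal projection of rank $\ell$, so $R_{\Sigma,\ell,s}=m-\ell$. By (1), we may replace an estimator $A$ by its compression to $\mathbb R^m$.

Choose an $(m-\ell)$-dimensional subspace $V\subseteq\ker A$, and put $V'=\Sigma^{-1/2}V$. Then
$$\mathcal R_s(A)\ge\|\Sigma^{(1-s)/2}(I-A)\Sigma^{1/2}P_{V'}\|_F^2=\operatorname{tr}(\Sigma^{2-s}P_{V'}).$$
Since $\Sigma\succeq I$, we have $P_{V'}\succeq\Sigma^{-1/2}P_V\Sigma^{-1/2}$. Consequently
$$\mathcal R_s(A)\ge m-\ell+\frac{(1+\theta)^{2-s}-1}{1+\theta}\operatorname{tr}(\Pi P_V).\tag{17}$$

**Part (i).** The upper bound is Corollary 3.2 with $L=3$ and $\varepsilon$ a constant multiple of $\sqrt{\ell/n}$.

For the lower bound, take $m=2\ell$ and $\theta=\sqrt{\ell/n}\le1$. Apply Lemma B.4 to $\widetilde\Pi=I-P_V$. For some $\Pi$, the variable
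$$\|\widetilde\Pi-\Pi\|_F^2=2\operatorname{tr}(\Pi P_V)\in[0,2\ell]$$
has mean greater than $3c_*\ell/8$. It therefore exceeds $c_*\ell/4$ with probability greater than $c_*/16$. On that event, (17) gives a ratio of at least $1+c_*\theta/16$.

**Part (iii).** Take $m=\ell+1$ and $\theta\ge1$. Consider $\Pi_a=I-z_az_a^{\mathsf T}$ for $a=0,1$, where the unit vectors $z_0,z_1$ make an acute angle $\vartheta$ with $\sin^2\vartheta=1/(2n\theta)$. The Kullback–Leibler divergence between the two sample laws is
$$\frac{n\theta^2\sin^2\vartheta}{1+\theta}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Under one of the two laws, the line $V$ therefore makes an angle of at least $\vartheta/2$ with $z_a$, with probability at least $1/4$. On that event, (17) bounds the ratio below by
$$\frac{(1+\theta)^{2-s}-1}{8n\theta(1+\theta)} .$$
For $s<0$ this tends to infinity with $\theta$.

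**Part (ii), lower bound.** If $p<128\ell$, the claim follows from $\rho_s\ge1$. So assume $p\ge128\ell$. Let $U\in\mathbb R^{p\times\ell}$ have independent $N(0,1/p)$ entries, and put
$$\Sigma=\lambda UU^{\mathsf T}+I/p,\qquad\lambda=1/(256n).$$
Then $R_{\Sigma,\ell,s}\le p^{s-1}$. Generate the observations as $\sqrt\lambda\,U\xi_i+g_i/\sqrt p$ with independent standard Gaussian $\xi_i,g_i$. Let $\Xi$ be the $2n\times\ell$ matrix with rows $\xi_i^{\mathsf T}$.

Given $\Xi$ and the observations, the rows of $U$ are independent Gaussians with covariance $p^{-1}(I+\lambda\Xi^{\mathsf T}\Xi)^{-1}$. The conditional mean $\bar U$ satisfies
$$\mathbb E\|\bar U\|_F^2=\mathbb E\operatorname{tr}\big(I-(I+\lambda\Xi^{\mathsf T}\Xi)^{-1}\big)\le2n\lambda\ell .$$
Every estimator $A$ of rank at most $\ell$ therefore has
$$\mathbb E\|P_AU\|_F^2\le2n\lambda\ell+\ell^2/p\le\ell/64 .$$
By Markov's inequality and Lemma B.3, with probability at least $1/2$ we have both $\|P_AU\|_F^2\le\ell/16$ and $\sigma_\ell(U)\ge1/2$.

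On this event, $\|P_AP_U\|_F\le\sqrt\ell/2$. If $\|A\|\le1$, it follows that $\|P_U(I-A)P_U\|_F\ge\sqrt\ell/2$. The top $\ell$ eigenvalues of $\Sigma$ are at least $\lambda/4$, so (1) gives $\mathcal R_s(A)\ge(\lambda/4)^{2-s}\ell/4$. Hence, for some fixed $U$, the ratio is at least $c\,\ell p^{1-s}/n^{2-s}$ with probability at least $1/2$.

**Part (ii), upper bound.** We treat PCA on $n$ observations; the proof for $2n$ is identical. Work in the eigenbasis of the range of $\Sigma$, with $Z$ as in Appendix A.1. Put $Q=I-\widehat\Pi$, $b=2-s$, $\tau=\sum_{j>\ell}\lambda_j$ and $B=Z_t\Lambda_t^{1/2}$.

Hansen's (1980) inequality states that $Q\Lambda^aQ\preceq(Q\Lambda Q)^a$ for $0<a\le1$. It gives
$$\mathcal R_s(\widehat\Pi)=\operatorname{tr}(Q\Lambda Q\Lambda^{1-s})\le\|\Lambda^{1/2}Q\|_{2b}^{2b}\lesssim R_{\Sigma,\ell,s}+\|\Lambda_h^{1/2}Q\|_{2b}^{2b},$$
where the first inequality is an identity for $s=1$. Now
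$$\Lambda_h^{1/2}Q=Z_h^+(Z\Lambda^{1/2}Q-BQ),\qquad\sigma_i(Z\Lambda^{1/2}Q)=\sigma_{\ell+i}(Z\Lambda^{1/2})\le\sigma_i(B).$$
Since $Z_h^+$ has rank $\ell$,
$$\|\Lambda_h^{1/2}Q\|_{2b}^{2b}\le(2\|Z_h^+\|)^{2b}\sum_{i\le\ell}\sigma_i(B)^{2b}.$$

The matrix $J=\Lambda_t^{1/2}(\Lambda_t+\tau I/n)^{-1/2}$ has $\|J\|\le1$ and $\|J\|_F^2\le n$. By Lemma B.3, with probability at least $1-2e^{-n/32}$ we have $\|Z_h^+\|\le2$ and $\|Z_tJ\|\le3$. The second bound implies $\sigma_i(B)^2\le9(\lambda_{\ell+i}+\tau/n)$, with eigenvalues beyond the rank taken as zero. Thus
$$\mathcal R_s(\widehat\Pi)\lesssim R_{\Sigma,\ell,s}+\ell(\tau/n)^{2-s}.$$
Hölder's inequality gives $\tau^{2-s}\le p^{1-s}R_{\Sigma,\ell,s}$, which completes the proof. □

## B AUXILIARY RESULTS

**Lemma B.1.** *Let $y_1,\dots,y_n\in\mathbb R^\ell$ be i.i.d. with $\mathbb Ey_1y_1^{\mathsf T}=I$. Let $\pi$ be the probability that $\frac1n\sum_iy_iy_i^{\mathsf T}$ has an eigenvalue below $1-\varepsilon$.*

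*(a) (Tropp, 2012.) If $|y_1|^2\le b$ almost surely, then $\pi\le\ell e^{-n\varepsilon^2/(2b)}$.*

*(b) (Oliveira, 2016.) If $\mathbb E\langle y_1,v\rangle^4\le L|v|^4$ for all $v$, then $\pi\le\delta$ whenever $n\ge CL(\ell+\log(2/\delta))/\varepsilon^2$, with $C$ absolute.*

**Lemma B.2.** *Consider the setting of Section 3.3, and fix $m$.*

*(a) (Lu et al., 2023.) For large $d$, we have $\mu_j\asymp d^{-j}$ and $N_j\asymp d^j$ for $j\le m+1$, and $\sup_{j>m}\mu_j\lesssim d^{-m-1}$. The constants depend only on $\Psi$ and $m$.*

*(b) (Beckner, 1992.) Every polynomial $g$ of degree at most $m$ on the sphere satisfies $\|g\|_{L_4}\le3^{m/2}\|g\|_{L_2}$.*

**Lemma B.3** (Gordon's and Chevet's inequalities with Gaussian concentration; see Davidson & Szarek, 2001). *Let $G$ be an $a\times b$ matrix with independent $N(0,1/a)$ entries, let $J$ be a fixed matrix with $b$ rows, and let $t>0$. Each of the following holds with probability at least $1-e^{-at^2/2}$:*
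$$\|GJ\|\le(1+t)\|J\|+\|J\|_F/\sqrt a,\qquad\sigma_b(G)\ge1-\sqrt{b/a}-t\quad(\text{if }b\le a).$$

**Lemma B.4** (Cai et al., 2013; see Wahl, 2021, Theorem 1). *Suppose $2n$ observations are drawn from $N(0,I+\theta\Pi)$ on $\mathbb R^m$, where $\Pi$ is an orthogonal projection of rank $\ell$. There is an absolute constant $c_*>0$ such that every rank-$\ell$ orthogonal projection estimator $\widetilde\Pi$ satisfies*
$$\sup_\Pi\mathbb E\|\widetilde\Pi-\Pi\|_F^2\ge c_*\min\Big\{\frac{\ell(m-\ell)(1+\theta)}{2n\theta^2},\ \ell,\ m-\ell\Big\}.$$
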